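# Hardness of fixed-charge network design with bounded requirements or bounded capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the fixed-charge (or capacitated survivable) network design problem, each edge of an undirected graph has a cost and a capacity and may be bought once, and each cut must receive a prescribed capacity. Goemans, Goldberg, Plotkin, Shmoys, Tardos, & Williamson gave a $2f_{\max}$-approximation algorithm, where $f_{\max}$ is the largest requirement. We show that, unless NP $\subseteq$ BPP, this guarantee is within a factor of 4 of the best possible. For every fixed $k\ge3$ and $\epsilon>0$, no polynomial-time algorithm has guarantee $k/2-\epsilon$ when $f_{\max}=k$, even if one only asks for connectivity $k$ among a set of terminals. Under the same assumption, we find the exact threshold for a single pair of terminals with unbounded requirement and capacities at most a fixed $k$: the guarantee of $k$ given by a minimum-cost flow cannot be improved to $k-\epsilon$. Both proofs are randomized reductions from 2-to-2 games.

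## 1 Introduction

Capacity in a communication network is sold in indivisible units, whose size varies from link to link. This leads to the *fixed-charge network design problem*. We are given an undirected graph $G=(V,E)$ in which edge $e$ has a cost $c(e)\ge0$ and a positive integer capacity $u(e)$. We must buy a cheapest set of edges that provides capacity at least $f(S)$ across each cut $\delta(S)$. When $f$ comes from connectivity requirements between pairs of nodes, this is also called the capacitated survivable network design problem.

Goemans, Goldberg, Plotkin, Shmoys, Tardos, & Williamson [12] studied the problem in terms of $f_{\max}=\max_S f(S)$. For a class of functions that includes pairwise requirements, they obtained the guarantee $O(\log f_{\max})$ for unit capacities and $2f_{\max}$ for general capacities. Jain [14] later replaced the first bound by 2. The second has been reduced to $O(\log f_{\max})$ when all pairs of nodes have the same requirement, by Bansal, Cheriyan, Khanna, & Simmons [4]. It is therefore natural to ask whether the linear dependence on $f_{\max}$ comes only from augmenting connectivity one unit at a time, or belongs to the problem itself.

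The lower bounds that we know of do not decide this. For a single pair of terminals, Even, Kortsarz, & Slany [11] and Chakrabarty, Chekuri, Khanna, & Korula [6] showed that the directed problem is as hard as label cover. For undirected graphs, Hajiaghayi, Khandekar, Kortsarz, & Nutov [13] proved a polylogarithmic bound. Chakrabarty, Krishnaswamy, Li, & Narayanan [7] raised it to $2^{\log^{1-\epsilon}n}$ on $n$ nodes, assuming that NP has no quasi-polynomial-time algorithms. In these reductions the requirement grows with the instance, and the bound is subpolynomial in $f_{\max}$.

Our main result is that the linear dependence is necessary unless NP $\subseteq$ BPP. For every fixed $k\ge3$, we rule out the guarantee $k/2-\epsilon$ when all capacities are 1 or $k$ and a set of terminals must be given connectivity $k$. The same bound follows for the Steiner versions of flexible connectivity and of the small cuts cover problem. Both have constant guarantees when every node is a terminal [3, 4, 20].

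We also consider bounding the capacities instead of the requirement. For a single pair and capacities at most $k$, the classical linearization of the fixed charges [2] gives a $k$-approximation algorithm. We show that for every fixed $k\ge2$ the guarantee $k-\epsilon$ is impossible unless NP $\subseteq$ BPP. Figure 1 summarizes these results.

| Problem | Guarantee | Ruled out in this paper, unless NP $\subseteq$ BPP |
|---|---|---|
| Connectivity $k$ among all nodes | $O(\log k)$ [4] | – |
| Connectivity $k$ among terminals | $2k$ [12] | $k/2-\epsilon$ |
| One pair, capacities at most $k$, unbounded requirement | $k$ | $k-\epsilon$ |

Figure 1: Bounds for fixed-charge network design in undirected graphs

In our instances, expensive edges of capacity $k$ are linked by a sparse random graph of cheap unit-capacity edges. This graph is built from a 2-to-2 game. If the game is nearly satisfiable, we can select expensive edges that each serve about $k$ unit edges. If its value is small, then the useful part of any affordable set of unit edges is almost as sparse as a forest. A forest has fewer edges than nodes, so each expensive edge accounts for only about one connection.

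Random sparsification of label cover instances has been used by Dinitz, Kortsarz, & Raz [9], Laekhanukit [16], Manurangsi [18], and Lee & Manurangsi [17]. The closest precedent for our bounds is the $\Omega(d/\log d)$ hardness of minimum label cover with degree $d$ [18]. Andrews [1] combined random wiring with a charge per hop to discourage unintended routes in an undirected graph. We wire each label independently, and prove a density bound that holds for all edge sets of linear size, with constants that do not depend on the alphabet.

Section 2 contains definitions and the facts about games that we need. Section 3 constructs the random graph and proves the main result. Section 4 treats a single pair of terminals.

## 2 Preliminaries and Definitions

Let $\delta(S)$ be the set of edges with exactly one end in $S$. The fixed-charge problem is the integer program

$$
\begin{array}{lll}
\text{minimize} & \sum_{e\in E}c(e)x(e) & \\
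\text{subject to:} & \sum_{e\in\delta(S)}u(e)x(e)\ge f(S), & S\subseteq V,\\
& x(e)\in\{0,1\}, & e\in E.
\end{array}
$$

In a *$k$-Steiner instance*, every capacity is 1 or $k$, and there is a set $T$ of terminals such that $f(S)=k$ if $S$ separates two terminals and $f(S)=0$ otherwise. The algorithm of [12] has guarantee $2k$ on these instances.

We use the standard inequality

$$|\delta(A)|+|\delta(B)|\ge|\delta(A-B)|+|\delta(B-A)|. \tag{1}$$

A *game* $\Psi$ has left variables, right variables, an alphabet $\Sigma$, and a multiset $\mathcal C$ of $M$ constraints. A constraint $\gamma$ consists of a left variable $x_\gamma$, a right variable $y_\gamma$, and a 0-1 matrix $R_\gamma$ indexed by $\Sigma\times\Sigma$. It *accepts* the labels $(\sigma,\tau)$ if $R_\gamma(\sigma,\tau)=1$. Throughout the paper, every $R_\gamma$ has at most two ones in each row and each column. The *value* $\mathrm{val}(\Psi)$ is the largest fraction of the constraints satisfied by a labeling of the variables.

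Our starting point is the 2-to-2 games theorem with imperfect completeness.

**Theorem 2.1** [10, 15] For every $\xi>0$ there is an alphabet $\Sigma$ such that it is NP-hard to distinguish games over $\Sigma$ of value at least $1-\xi$ from those of value at most $\xi$.

The next lemma applies the expander degree reduction of Moshkovitz & Raz [19] to both sides of a game.

**Lemma 2.2** For every $\lambda>0$ there is an integer $d(\lambda)$ with the following property. From any game $\Psi$ one can construct in polynomial time a game $\Psi_\lambda$, in which each side is a copy of $\mathcal C$ and each variable lies in exactly $d(\lambda)$ constraints, such that:

(a) given a labeling of $\Psi$, if we label the left copy of each $\gamma$ like $x_\gamma$ and the right copy like $y_\gamma$, then the same fraction of constraints is satisfied in $\Psi_\lambda$ as in $\Psi$;

(b) $\mathrm{val}(\Psi_\lambda)\le\mathrm{val}(\Psi)+4\lambda$.

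*Proof:* Let $\mathcal C_x$ be the set of constraints containing the variable $x$. On each $\mathcal C_x$, place a $d'$-regular multigraph whose random walk has all nontrivial eigenvalues at most $\lambda$ in absolute value. Standard constructions achieve this with $d'$ depending only on $\lambda$.

For each $\gamma$, each neighbor $\gamma'$ of $\gamma$ in $\mathcal C_{x_\gamma}$, and each neighbor $\gamma''$ of $\gamma$ in $\mathcal C_{y_\gamma}$, counted with multiplicity, put the constraint $R_\gamma$ on the left copy of $\gamma'$ and the right copy of $\gamma''$. Every variable lies in $(d')^2$ constraints, and (a) is immediate.

For (b), fix a labeling of $\Psi_\lambda$. Let $p_\gamma,q_\gamma\in\mathbf R^\Sigma$ be the distributions of the labels of a random $\gamma'$ and a random $\gamma''$ as above. The satisfied fraction is $\mathbf E_\gamma[p_\gamma^TR_\gamma q_\gamma]$. Let $\bar p_\gamma$ be the distribution of labels on all left copies of members of $\mathcal C_{x_\gamma}$, and define $\bar q_\gamma$ similarly.

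Applying the eigenvalue bound to the indicator of each label and summing gives $\mathbf E_\gamma\|p_\gamma-\bar p_\gamma\|_2^2\le\lambda^2$, and likewise for $q$. Since $R_\gamma$ has operator norm at most 2,

$$p_\gamma^TR_\gamma q_\gamma\le \bar p_\gamma^TR_\gamma\bar q_\gamma+2\|p_\gamma-\bar p_\gamma\|_2+2\|q_\gamma-\bar q_\gamma\|_2.$$

The distributions $\bar p_\gamma$ and $\bar q_\gamma$ depend only on $x_\gamma$ and $y_\gamma$, respectively, so they define a random labeling of $\Psi$. The first term on the right therefore has mean at most $\mathrm{val}(\Psi)$. ∎

## 3 The Reduction

### 3.1 The previous reduction

We first recall the directed construction of [6]. Each variable has one node for each label, and is joined to that node by an expensive arc of large capacity. Each accepted pair of labels is joined by a free arc of unit capacity. A unit arc can carry flow only if the expensive arcs at both of its ends are bought. A cheap solution thus gives short lists of labels that satisfy many constraints.

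Without directions, flow can follow a long path of unit edges through labels that were never bought. A small cost on the unit edges limits the average length of such paths, but does not exclude them. There is also a second difficulty. A small set of variables may have many consistent labelings even when the game has small value. Their label nodes can then form a cheap, well-connected subgraph that attracts flow from elsewhere. Our analysis allows for both possibilities.

### 3.2 The new reduction

We prove the following theorem.

**Theorem 3.1** Fix $k\ge3$ and $\epsilon>0$. Unless NP $\subseteq$ BPP, there is no polynomial-time $(k/2-\epsilon)$-approximation algorithm for $k$-Steiner instances of the fixed-charge network design problem.

The unit edges will form a random graph $H$. It depends on a game $\Psi$, on positive integers $L$, $D$, and $N\ge D$, and on numbers $\lambda_1,\dots,\lambda_L>0$. Theorem 3.1 needs only $L=1$, but Section 4 uses larger $L$.

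Take disjoint copies $X_0,\dots,X_L$ of $\mathcal C$, called *layers*. From now on, "variable" means an element of a layer. Between $X_{i-1}$ and $X_i$ place the game $\Psi_{\lambda_i}$, with the even layer as its left side. We call this game *step $i$*, and write $d_i=d(\lambda_i)$.

A *site* is a pair $(x,j)$, where $x$ is a variable and $1\le j\le N$. Each layer has $t=MN$ sites. The graph $H$ has a node $(x,j,\sigma)$ for each site $(x,j)$ and each label $\sigma$. The $N$ nodes with given $x$ and $\sigma$ form the *cloud* $K(x,\sigma)$. There are $Q=(L+1)|\Sigma|M$ clouds.

Suppose that exactly $w$ constraints of step $i$ on the variables $x,y$ accept $(\sigma,\tau)$. Join each node of $K(x,\sigma)$ to each node of $K(y,\tau)$ with probability $Dw/(d_iN)$. All these choices are independent, and the resulting edges are the *edges of step $i$*. A constraint accepts at most two partners for each label, so every node has expected degree at most $4D$.

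A *block* is a union of clouds. For a block $U$, let $U_x=\{\sigma:K(x,\sigma)\subseteq U\}$. An edge is *inside* $U$ if both its ends are in $U$. Since $|U|=N\sum_x|U_x|$,

$$|U|\le\Lambda t\quad\text{implies}\quad|\{x:|U_x|>b\}|\le\Lambda M/b. \tag{2}$$

We establish three properties of $H$. First, a nearly satisfying labeling gives a nearly $D$-regular subgraph in each step. Second, any set of $O(t)$ edges is very sparse outside some block of size $O(t)$. Third, if the game has small value, then almost all edges inside such a block are confined to a small set of variables. Below, "for large $N$" means for all $N$ above a bound that depends on $|\Sigma|$ and the other parameters, but not on $M$.

**Lemma 3.2** Let $\mathrm{val}(\Psi)\ge1-1/\sqrt D$, and put $\eta=12L/\sqrt D$. With probability at least $3/4$, we can choose one node at each site so that, for every $i$, the edges of step $i$ between chosen nodes include a set $H_i$ with maximum degree at most $D$ and $|H_i|\ge(1-\eta)Dt$.

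*Proof:* Extend an optimal labeling of $\Psi$ to all layers by Lemma 2.2(a), and choose the nodes carrying these labels. The expected number of edges of step $i$ between chosen nodes is at least $(D-\sqrt D)t$.

The degree of a chosen node in these edges is a sum of independent indicators, with mean and variance at most $D$. Its expected excess over $D$ is thus at most $\sqrt D$. Delete excess edges at each of the $2t$ nodes to obtain $H_i$. Then $Dt-|H_i|$ is nonnegative and has mean at most $3\sqrt D\,t$. By Markov's inequality, it exceeds $\eta Dt$ with probability at most $1/(4L)$. ∎

**Definition 3.3** A set $F$ of edges of $H$ is *$\beta$-sparse outside* a block $U$ if, apart from at most $\beta t$ *exceptional* edges, the edges of $F$ that are not inside $U$ can be assigned to distinct nodes outside $U$, each edge to one of its own ends. A node *owns* the edge assigned to it.

The next lemma is the main step. It is essential that $\Lambda$ depends neither on $\Sigma$ nor on the degrees $d_i$.

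**Lemma 3.4** For all $D$ and all $C,\beta>0$ there is a constant $\Lambda=\Lambda(D,C,\beta)$ such that, for large $N$, the following holds with probability at least $0.9$. Every set of at most $Ct$ edges of $H$ is $\beta$-sparse outside some block of size at most $\Lambda t$.

*Proof:* Let $h=\lceil\beta t/2\rceil$. For a block $U$ and a node set $Z$ disjoint from it, let $E_U(Z)$ be the set of edges of $H$ with one end in $Z$ and the other in $Z\cup U$. Call $Z$ *$\rho$-thin* if it has at most $\rho N$ nodes in each cloud.

*Claim.* For every $\Gamma>0$ there is a number $\rho=\rho(\Gamma)>0$, depending only on $\Gamma,D,\beta$, such that the following fails with probability at most $(2N+2)^Qe^{-t}$. Whenever $Z$ is $\rho$-thin and $|U|+|Z|\le\Gamma t$, all but at most $h-1$ edges of $E_U(Z)$ can be assigned to distinct ends in $Z$.

Suppose that this fails for some $U$ and $Z$. By the deficiency form of Hall's theorem, some $Z'\subseteq Z$ satisfies $|E_U(Z')|\ge|Z'|+h$. Take $Z'$ minimal. Each nonempty $Y\subseteq Z'$ then meets more than $|Y|$ edges of $E_U(Z')$, since otherwise $Z'-Y$ would satisfy the same inequality. By Hall's theorem, $E_U(Z')$ contains distinct edges $e_v$, one incident with each $v\in Z'$, and it contains $h$ further edges. Call such a choice of $U$, $Z'$, and edges an *obstruction*.

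We bound the expected number of obstructions. Fix $U$ and the number of nodes of $Z'$ in each cloud. There are at most $(2N+2)^Q$ ways to do so. For each node $v$ of $H$, let $\mu_v$ be the expected number of its neighbors in $Z'\cup U$. This number is determined by the data just fixed, and is constant on each cloud. The bound on expected degrees and the thinness of $Z'$ give

$$\sum_{v}\mu_v\le4D\Gamma t,\qquad\sum_{v\in Z'}\mu_v\le4\rho D\Gamma t.$$

The edges of an obstruction are distinct, so they are present independently. For a given $Z'$, the expected number of obstructions is therefore at most

$$\Big(\prod_{v\in Z'}\mu_v\Big)\frac{(4\rho D\Gamma t)^h}{h!}.$$

To sum over $Z'$, we use

$$\sum_{Z'}\prod_{v\in Z'}\mu_v\le\prod_v(1+\mu_v)\le e^{4D\Gamma t}.$$

Since $h!\ge(h/e)^h$, the total is at most $e^{4D\Gamma t}(8e\rho D\Gamma/\beta)^h$. As $h\ge\beta t/2$, this is at most $e^{-t}$ when $\rho$ is small enough in terms of $\Gamma,D,\beta$. This proves the claim.

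Now let $J=\lceil4C/\beta\rceil$, and define

$$\rho_0=1,\qquad\rho_{j+1}=\min\{\rho_j/2,\ \rho(4C/\rho_j)\},\qquad\Lambda=2C/\rho_J.$$

The property in the claim holds for all of $\Gamma=4C/\rho_j$, $0\le j<J$, except with probability

$$J\left((2N+2)^{(L+1)|\Sigma|}e^{-N}\right)^M,$$

which is at most $0.1$ for large $N$. Assume that it holds.

Let $|F|\le Ct$, and let $W$ be the set of ends of edges of $F$. The *density* of a cloud $K$ is $|W\cap K|/N$. The $J$ intervals $(\rho_{j+1},\rho_j]$ are disjoint. Hence, for some $j$, at most $2Ct/J\le\beta t/2$ edges of $F$ meet a cloud with density in $(\rho_{j+1},\rho_j]$. Declare these edges exceptional.

Let $U$ be the union of the clouds of density greater than $\rho_j$, and let $Z$ consist of the nodes of $W$ in clouds of density at most $\rho_{j+1}$. Then $|U|\le2Ct/\rho_j\le\Lambda t$ and $|U|+|Z|\le4Ct/\rho_j$. Every remaining edge of $F$ is inside $U$ or belongs to $E_U(Z)$. The claim assigns owners to all but at most $h-1<\beta t/2$ edges of the latter kind. ∎

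**Lemma 3.5** For all $D$ and all $\Lambda,\beta,b>0$ there is a constant $\theta=\theta(D,\Lambda,\beta,b)>0$ with the following property. If step $i$ has value at most $\theta$, then, for large $N$, the following holds with probability at least $1-0.1/L$. For every block $U$ with $|U|\le\Lambda t$, at most $\beta t$ edges of step $i$ are inside $U$ and have an end whose variable $x$ satisfies $|U_x|\le b$.

*Proof:* Fix $U$. Consider the triples consisting of a constraint of step $i$, on variables $x,y$ with $\min\{|U_x|,|U_y|\}\le b$, and labels $\sigma\in U_x$, $\tau\in U_y$ that it accepts. Each triple contributes $DN/d_i$ to the expected number of edges in question, and each constraint is in at most $2b$ triples.

Let $b'\ge b$. By (2), at most $2b\,d_i\Lambda M/b'$ triples have $\max\{|U_x|,|U_y|\}>b'$. To count the others, label each variable $x$ with a uniformly random element of $U_x$, or arbitrarily if $U_x$ is empty. Each of these triples agrees with the labeling with probability at least $1/(b')^2$. At most $\theta d_iM$ constraints are satisfied, so there are at most $(b')^2\theta d_iM$ such triples.

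The expected number of edges is thus at most

$$Dt\left(2b\Lambda/b'+(b')^2\theta\right).$$

Choose $b'$ and then $\theta$ to make this at most $\beta t/6$. By the Chernoff bound, the number of edges exceeds $\beta t$ with probability at most $2^{-\beta t}$. There are $2^Q$ blocks, and $2^{Q-\beta t}\le0.1/L$ for large $N$. ∎

*Proof of Theorem 3.1:* Take $L=1$. Choose $\beta>0$ so that $(1-3\beta)k/(2+\beta)>k/2-\epsilon$. Choose $D\ge4k$ so that

$$1/D+k(8/D+4\eta)\le\beta,$$

where $\eta=12/\sqrt D$. Then set, in this order,

$$C=kD^2,\quad\Lambda=\Lambda(D,C,\beta),\quad b=\Lambda/\beta,\quad\theta=\theta(D,\Lambda,\beta,b),\quad\lambda_1=\theta/8.$$

Apply Theorem 2.1 with $\xi=\min\{\theta/2,1/\sqrt D\}$, and build $H$ from the given game $\Psi$ with a large constant $N$.

The graph $G$ consists of the nodes of $H$, the $2t$ sites, and a root. The terminals are the sites and the root. There are three kinds of edges:

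- each edge of $H$ has capacity 1 and cost $1/D^2$;
- each node of $H$ is joined to its site by a *selector* of capacity $k$ and cost 1;
- each site is joined to the root by a *backup* of capacity $k$ and cost $k$.

Suppose first that $\mathrm{val}(\Psi)\ge1-\xi$ and that the conclusion of Lemma 3.2 holds. Buy $H_1$ and the selectors of the chosen nodes. Regard $H_1$ as a simple graph on the sites. Call a nonempty set of sites *deficient* if fewer than $k$ edges of $H_1$ leave it, and buy the backup of one site in each minimal deficient set.

This solution is feasible. Consider a set $S$ that contains a site but not the root, and suppose that no bought edge of capacity $k$ leaves it. Each site then lies on the same side as its chosen node, and no site in $S$ has a bought backup. Hence the sites in $S$ do not form a deficient set, and at least $k$ unit edges leave $S$.

The minimal deficient sets are disjoint: if two of them met, then by (1) one of their differences would be a smaller deficient set. Since $|H_1|\ge(1-\eta)Dt$ and all degrees are at most $D$, at most $4\eta t$ sites have degree less than $D/2$. A deficient set containing any other site has more than $D/2-k\ge D/4$ members. So we buy at most $(4\eta+8/D)t$ backups, and the total cost is at most

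$$2t+t/D+k(4\eta+8/D)t\le(2+\beta)t.$$

Suppose next that $\mathrm{val}(\Psi)\le\xi$. By Lemma 2.2(b), step 1 has value at most $\theta$. With probability at least $0.8$, the conclusions of Lemmas 3.4 and 3.5 both hold. We show that every feasible solution then costs at least $(1-3\beta)kt$.

We may assume that the solution costs at most $kt$, so its set $F$ of unit edges has size at most $Ct$. Fix a block $U$ and owners as in Lemma 3.4. Let $P$ be the set of nodes of $H$ whose selectors are bought, and let $r$ be the number of backups bought.

Let each node outside $P$ that owns an edge *point* to the other end of that edge. For $v\in P$, let $S_v$ consist of $v$ and all nodes from which a chain of pointers leads to $v$. A node has at most one pointer, and nodes of $P$ have none. Consequently:

- the sets $S_v$ are disjoint, and $S_v\cap P=\{v\}$;
- no edge owned by a node outside $P$ leaves $S_v$;
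- $S_v\cap U\subseteq\{v\}$, because nodes of $U$ own no edges.

For a site $a$, let $S_a$ be the union of $\{a\}$ and the sets $S_v$ for the nodes $v\in P$ at $a$. These sets are disjoint, and no bought selector leaves any of them. If the backup of $a$ is not bought, then at least $k$ edges of $F$ must leave $S_a$.

Call a site *bad* if its variable $x$ has $|U_x|>b$, or if one of its nodes is an end of an edge inside $U$. By (2), at most $\beta t$ sites are bad for the first reason. By Lemma 3.5, at most $2\beta t$ others are bad for the second.

If $a$ is not bad, then every edge of $F$ leaving $S_a$ is exceptional or is owned by a node of $P$. There are at most $|P|+\beta t$ such edges, and each leaves at most two of the sets $S_a$. Therefore

$$k(2t-3\beta t-r)\le2(|P|+\beta t).$$

The cost of the solution is at least

$$|P|+kr\ge kt-(3k/2+1)\beta t\ge(1-3\beta)kt.$$

By the choice of $\beta$, a $(k/2-\epsilon)$-approximation algorithm would distinguish the two cases of Theorem 2.1 with probability at least $3/4$. ∎

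The theorem carries over to two related problems. In the *$(1,q)$-flexible Steiner problem* (see [8]), each edge is safe or unsafe, and we seek a cheapest subgraph in which the terminals stay connected after any $q$ unsafe edges fail. In the *Steiner small cuts cover problem*, we are given a graph $G_0$, terminals, a threshold $k$, and a set of links with costs. We seek a cheapest set of links that crosses every cut that separates two terminals and has fewer than $k$ edges of $G_0$.

**Corollary 3.6** Fix $k\ge3$ and $\epsilon>0$. Unless NP $\subseteq$ BPP, neither the $(1,k-1)$-flexible Steiner problem nor the Steiner small cuts cover problem with threshold $k$ has a polynomial-time $(k/2-\epsilon)$-approximation algorithm.

*Proof:* Start from a $k$-Steiner instance. For the first problem, follow Boyd, Cheriyan, Haddadan, & Ibrahimpur [5] and identify the safe edges with those of capacity $k$. A cut survives every failure of at most $k-1$ unsafe edges exactly when its capacity is at least $k$.

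For the second problem, subdivide each unit edge, as in [13]. Put one half in $G_0$, and make the other half a link with the original cost. Make each edge of capacity $k$ a link as well. A set of links is feasible exactly when giving them capacity $k$ and adding them to $G_0$ provides connectivity $k$ among the terminals. This happens exactly when the corresponding original edges are feasible. ∎

## 4 Single-Pair Network Design

We now require capacity across only the cuts that separate two nodes $s_1$ and $s_2$. The requirement may be large, but all capacities are at most $k$.

This problem has a well-known $k$-approximation algorithm. Compute an integral minimum-cost flow of the required value, charging $c(e)/u(e)$ per unit on edge $e$, and buy every edge that it uses. The flow costs no more than an optimal solution, and it pays at least $c(e)/k$ for each edge bought.

**Theorem 4.1** Fix $k\ge2$ and $\epsilon>0$. Unless NP $\subseteq$ BPP, there is no polynomial-time $(k-\epsilon)$-approximation algorithm for the single-pair fixed-charge problem in undirected graphs with capacities in $\{1,k\}$, where the requirement is part of the input.

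The proof of Theorem 3.1 loses a factor of 2 because a connection serves the terminals at both of its ends. We recover this factor by sending flow through many layers. The new difficulty is that the middle layers have no terminals, so the flow might gather on the few variables to which Lemma 3.5 does not apply. We prevent this by making the value of each step very small compared with the degrees of all earlier steps.

*Proof:* Choose $L$ so that $(Lk-1)/(L+2)>k-\epsilon$. Choose $D\ge k$ so that $Lk/D^2+L^2\eta k\le1$, where $\eta=12L/\sqrt D$. Set

$$\beta=\frac1{3L+1},\qquad C=LkD^2,\qquad\Lambda=\Lambda(D,C,\beta),\qquad\ell=\lceil C/\beta\rceil.$$

For $i=1,\dots,L$ in turn, define

$$B_i=(1+d_1+\dots+d_{i-1})^\ell,\qquad b_i=kB_i\Lambda/\beta,$$

$$\theta_i=\theta(D,\Lambda,\beta,b_i),\qquad\lambda_i=\theta_i/8,\qquad d_i=d(\lambda_i).$$

Apply Theorem 2.1 with $\xi=\min\{1/\sqrt D,\theta_1/2,\dots,\theta_L/2\}$, and build $H$ with a large constant $N$.

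The graph $G$ has the nodes $s_1$ and $s_2$, the sites of layer 0, and two nodes $v^-,v^+$ for each node $v$ of $H$. The requirement between $s_1$ and $s_2$ is $kt$. The edges are as follows:

- for each $v$, a *selector* $v^-v^+$ of capacity $k$ and cost 1;
- for each edge $vw$ of $H$, with $v$ in the earlier layer, an edge $v^+w^-$ of capacity 1 and cost $1/D^2$, which we identify with $vw$;
- free edges of capacity $k$ from each site of layer 0 to $s_1$, and to $v^-$ for every node $v$ at that site;
- a free edge of capacity $k$ from $v^+$ to $s_2$ for each $v$ in layer $L$;
- $kt$ parallel *backups* $s_1s_2$ of capacity 1 and cost $L$.

Suppose that $\mathrm{val}(\Psi)\ge1-\xi$ and that the conclusion of Lemma 3.2 holds. By König's theorem, each $H_i$ splits into $D$ matchings. The $k$ largest of them, $M_{i1},\dots,M_{ik}$, together have at least $(1-\eta)kt$ edges. For each $j$, the union of $M_{1j},\dots,M_{Lj}$ contains at least $t-\sum_i(t-|M_{ij}|)$ node-disjoint paths from layer 0 to layer $L$.

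Buy these matchings, the free edges, and the selectors of the chosen nodes. They support a flow of value at least $(1-L\eta)kt$, and we send the rest along backups. The cost is at most

$$(L+1)t+Lkt/D^2+L^2\eta kt\le(L+2)t.$$

Now suppose that $\mathrm{val}(\Psi)\le\xi$, so that step $i$ has value at most $\theta_i$. With probability at least $0.8$, the conclusion of Lemma 3.4 holds, and that of Lemma 3.5 holds for every step $i$ with $b=b_i$. We show that every feasible solution then costs at least $(Lk-1)t$.

We may assume that the solution costs at most $Lkt$, so the set $F$ of edges of $H$ that it buys has size at most $Ct$. Fix a block $U$ and owners as in Lemma 3.4, and let $P$ be the set of nodes whose selectors are bought.

The solution contains $kt$ simple $s_1$-$s_2$ paths that together respect the capacities. Let $r$ of them be backups. At most $Ct/\ell\le\beta t$ of the others use more than $\ell$ edges of $F$. Call the remaining paths *short*; there are at least $kt-r-\beta t$ of them.

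Consider a short path and an index $1\le i\le L$. The path must cross a selector of layer $i-1$. Let $v^-v^+$ be the first one. Up to this point the path has used edges of $H$ only from steps before $i$. From $v^+$ it follows one or more edges of step $i$ until it takes another selector. These edges form a simple path in $H$ from $v$ to a different node of $P$. Stop this path at its first node after $v$ that lies in $P\cup U$, and call the result a *segment* of step $i$.

There are at least $L(kt-r-\beta t)$ segments. They are edge-disjoint, since edges of $H$ have capacity 1. We count them by the first of the following cases that applies.

1. *The variable $x$ of $v$ has $|U_x|>b_i$.* By (2), there are at most $\Lambda M/b_i$ such variables. Before reaching $v^+$, the path changes its variable only along edges of $H$. So the variable of its first site is within distance $\ell$ of $x$ in the constraint graph of steps $1,\dots,i-1$. For each $x$ there are at most $B_i$ such starting variables, and at most $kN$ paths start at each. Step $i$ therefore has at most $kNB_i\Lambda M/b_i=\beta t$ segments of this kind.

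2. *The segment contains an edge inside $U$.* Its interior nodes are outside $U$, so it is a single edge, with $v$ as an end. By Lemma 3.5, each step has at most $\beta t$ segments of this kind.

3. *The segment contains an exceptional edge.* There are at most $\beta t$ such segments in all.

4. *Every edge of the segment is owned.* The segment has more edges than interior nodes, so one of its edges is owned by an end of the segment. That end is outside $U$, and hence is in $P$. There are at most $|P|$ such segments in all.

Adding these bounds gives

$$L(kt-r-\beta t)\le|P|+(2L+1)\beta t.$$

The cost of the solution is therefore at least

$$|P|+Lr\ge Lkt-(3L+1)\beta t=(Lk-1)t.$$

By the choice of $L$, a $(k-\epsilon)$-approximation algorithm would distinguish the two cases of Theorem 2.1 with probability at least $3/4$. ∎

Theorem 4.1 also holds in acyclic directed graphs. Direct every edge forward, from the side of $s_1$ to the side of $s_2$. The cheap solution in the first case remains feasible, and the optimum in the second case cannot decrease.

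The requirement in Theorem 4.1 grows with the instance, so the theorem does not give a lower bound in terms of $f_{\max}$ for a single pair. For many terminals, and assuming NP $\not\subseteq$ BPP, Theorem 3.1 and [12] place the best polynomial-time guarantee between $f_{\max}/2$ and $2f_{\max}$. We have not determined the constant.
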